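\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newcommand{\bfx}{{\bf x}}
\newcommand{\bfd}{{\bf d}}
\newcommand{\bfh}{{\bf h}}
\newcommand{\bfw}{{\bf w}}
\newcommand{\bfI}{{\bf I}}
\newcommand{\bfX}{{\bf X}}
\newcommand{\bfY}{{\bf Y}}
\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\bftheta}{\boldsymbol{\theta}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\J}{\mathcal{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{\large\textbf{A Learned Nonlocal Cutoff Attains the Exact Limit of Variable Selection in Linear, Logistic and Probit Regression with Independent Gaussian Covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find, with the exact constant, the sample size $n^*$ needed to recover the support of a coefficient vector of bounded Euclidean norm in linear, logistic and probit regression with $p$ independent Gaussian covariates. Below $n^*$ every method fails on average over relabelings of the variables, even if it is told the values of the coefficients. Above $n^*$ the exact posterior under one prior concentrates on the true model. This prior is a scale mixture of nonlocal priors with a shared random cutoff, and it does not depend on the sample size, the sparsity, the signal sizes or the response family. We assume that at most half of the variables are active and that $(\log p)^2\le n\le\exp\exp\sqrt{\log p}$.
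\end{abstract}

\section{Introduction}\label{S:Int}
This note asks how many observations are needed to select the variables of a high dimensional generalized linear model, and whether a Bayesian procedure can manage with that number without being tuned. We observe responses $\bfY=(y_1,\dots,y_n)$ and an $n\times p$ matrix $\bfX$ with rows $\bfx_i$ and columns $\bfx^{(j)}$. Given $\bfX$, the responses are independent with densities
\begin{equation}\label{model}
f(y_i|\theta_i)=\exp\{-\psi(y_i,\theta_i)\},\qquad \theta_i=\bfx_i^T\bfbeta,
\end{equation}
with respect to a fixed measure. The function $\psi$ is known; for a natural exponential family, $\psi(y,\theta)=b(\theta)-y\theta$.

The true vector $\bfbeta_0$ has support $\J_0$ of unknown size $s$. We study sequences of such problems with $p\to\infty$, and assume that
\begin{itemize}
\item[(A1)] $(\log p)^2\le n$ and $\log\log n\le\sqrt{\log p}$;
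\item[(A2)] $1\le s\le p/2$ and $\|\bfbeta_0\|_2\le R$ for a constant $R$;
\item[(A3)] the entries of $\bfX$ are independent $N(0,1)$ variables.
\end{itemize}
No relation between $s$ and $n$ is imposed, and the nonzero coefficients may be of very different sizes.

Nonlocal priors \citep{JR10,JR12} keep the coefficients of a model away from zero, and give consistent selection when $p$ is much larger than $n$ \citep{SBJ18}. Their scale has to be chosen. A small scale admits noise variables and a large one hides weak signals. \citet{NWJ16} set it by simulation under the null model. \citet{BW17} gave every coefficient its own random scale, with the two aims of reducing the sensitivity to hyperparameters and detecting smaller signals. Their consistency statement concerns signals of order $n^{-m}$ with $m<1/3$. Other hierarchical nonlocal priors were analyzed by \citet{CKG20} and \citet{CL22}. For local priors in logistic regression, signals above a large multiple of $\sqrt{\log p/n}$ are known to suffice when $s^3\log p=o(n)$ \citep{LCM25} and, under further conditions, when $s^2\log p=o(n)$ \citep{LL26}. These papers allow more general designs than (A3), but they do not give sharp constants.

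On the information-theoretic side, (A3) is the usual benchmark \citep{W09}. \citet{JKR11} found the exact sample size in the linear model with bounded $s$. \citet{SC17} gave bounds for general models in terms of conditional mutual information. Their decoder knows $s$ and the law of the coefficients, and their constants match in several special regimes. Sharp constants are also known for the Gaussian sequence model \citep{BNST18}, for some sparse regimes of the linear model \citep{JJ12,RTZ22}, and for approximate recovery of signals with a known discrete distribution \citep{RXZ19,LMB20}.

We settle both questions under (A1)--(A3), for log-concave likelihoods with bounded second and third derivatives. Theorem~\ref{Lower} shows that selection is impossible below an explicit sample size $n^*(\bfbeta_0)$. Theorem~\ref{Main} shows that a single prior, depending only on $p$, succeeds above it. The results hold for each sequence $\bfbeta_0$, rather than for the worst member of a class, and they include the regime $s\log p\asymp n$. To our knowledge, neither the threshold in this generality nor an untuned procedure attaining it was known. The prior keeps the private random scales of \citet{BW17} and adds one shared cutoff, which the posterior learns from the detected signals.

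\section{Main Results}\label{S:Main}
\subsection{Set up and notation}
Primes on $\psi$ denote derivatives in $\theta$. We assume that
\begin{itemize}
\item[(B1)] $\psi$ is three times continuously differentiable in $\theta\in\mathbb{R}$, with $0<\psi''\le C_\psi$ and $|\psi'''|\le C_\psi$.
\end{itemize}
This holds for linear regression with Gaussian errors of known variance, and for logistic and probit regression. It excludes Poisson regression. Conditions (A1)--(A3) and (B1) are in force throughout.

We write $\ell(\bfbeta)$ for the log-likelihood, $\J$ for the support of $\bfbeta$, and $\|\cdot\|$ for the Euclidean norm. Put $\bftheta_0=\bfX\bfbeta_0$ and $\rho=\|\bfbeta_0\|$. Let $a_1\le\dots\le a_s$ be the absolute values of the nonzero entries of $\bfbeta_0$, and let $v_k=a_1^2+\dots+a_k^2$. Positive constants $c,C$ may change from line to line and depend only on $\psi$, $R$ and the density $g$ introduced below. We abbreviate ``with probability tending to one'' by w.h.p.

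Two measures of information enter the threshold. The first is the average Fisher information
$$
F=E\,\phi(\rho N),\qquad \phi(\theta)=E_\theta\,\psi''(y,\theta),\qquad N\sim N(0,1).
$$
For the second, take $0\le v\le\rho^2$ and independent $U\sim N(0,v)$ and $V\sim N(0,\rho^2-v)$. Draw $y$ from $f(\cdot|U+V)$, and set
$$
f_v(y|t)=E f(y|t+\sqrt v N),\qquad \iota=\log\frac{f(y|U+V)}{f_v(y|V)},\qquad I(v)=E\iota .
$$
Thus $I(v)$ is the mutual information between $y$ and $U$ given $V$. Define $n^*=\max(n_1,n_2)$, where
\begin{equation}\label{nstar}
n_1=\max_{1\le k\le s}\frac{2\left(\sqrt{\log p}+\sqrt{\log k}\right)^2}{Fa_k^2},
\qquad
n_2=\max_{1\le k\le s}\frac{k\log(p/k)}{I(v_k)} .
\end{equation}
With $n_1$ observations, the unluckiest signal just stands out from the luckiest noise variable. With $n_2$ observations, the data carry just enough information to locate the $k$ weakest signals together, for every $k$.

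The following abbreviations are used in all the proofs:
$$
L=\log p,\qquad \delta=L^{-1/6},\qquad \sigma=\sqrt{\frac{2L}{nF}},\qquad \gamma_k=\sqrt{\frac{\log k}{L}} .
$$
We call an index $j$ \emph{small} if $|\beta_{0j}|\le2\delta$. In particular, every $j\notin\J_0$ is small. We begin with two auxiliary facts.

\begin{proposition}\label{Info}
We have $c\le F\le C$. The function $I$ is nondecreasing, $cv\le I(v)\le Cv$, and $E\iota^2\le Cv$. For independent copies $\iota_1,\dots,\iota_n$ of $\iota$ and $0\le t\le n$,
$$
P\Big\{\sum_i\iota_i\le nI(v)-t\Big\}\le\exp(-ct^2/n).
$$
\end{proposition}

\begin{lemma}\label{Score}
Let $\xi_i=-\psi'(y_i,\theta_{0i})$. On an enlarged probability space there are independent $N(0,1/(2L))$ variables $\nu_1,\dots,\nu_p$ such that w.h.p.\ the following hold.
\begin{itemize}
\item[\textnormal{(a)}] For all $j$, $\;|\nu_j|\le1$, $\;\|\bfx^{(j)}\|\le C\sqrt n$, and $\;|\bfxi^T\bfx^{(j)}/(nF\sigma)-\nu_j|\le\delta$.
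\item[\textnormal{(b)}] For all small $j$ and all $\bftheta\in\mathbb{R}^n$,
$$
\Big|\sum_i x_{ij}^2\psi''(y_i,\theta_i)-nF\Big|\le C\left(n\delta+\sqrt n\,\|\bftheta-\bftheta_0\|\right).
$$
\end{itemize}
\end{lemma}

\begin{theorem}\label{Lower}
Assume \textnormal{(A1)--(A3)} and \textnormal{(B1)}, and let $n\le(1-\epsilon)n^*$ for a fixed $\epsilon>0$. Generate the data after permuting the coordinates of $\bfbeta_0$ uniformly at random. Then every selector returns the true support with probability tending to zero. The selector may be randomized and may depend on the unpermuted vector $\bfbeta_0$.
\end{theorem}

\textbf{Remark 1.} A selector that treats the variables symmetrically has the same success probability under every permutation. Such a selector therefore fails at $\bfbeta_0$ itself.

\subsection{A prior with a learned cutoff and asymptotic results}
Let $g$ be a fixed probability density on $\mathbb{R}$ such that
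\begin{itemize}
\item[(C1)] $g(t)\ge c_g\,|t|^{-1}(1+\log^2|t|)^{-1}$ for all $t\ne0$ and some $c_g>0$.
\end{itemize}
Our main example is the inverse moment prior with a random scale,
\begin{equation}\label{slab}
g(t)=E\left[\frac{\tau^{r/2}}{\Gamma(r/2)}|t|^{-(r+1)}\exp(-\tau/t^2)\right],\qquad \log(\tau/\lambda)\sim\text{Cauchy}.
\end{equation}
This is the construction of \citet{BW17} with a log-Cauchy law in place of their inverse gamma law. Restricting the expectation to $t^2\le\tau\le2t^2$ verifies (C1) for all fixed $r,\lambda>0$.

For $\kappa>0$, put $G(\kappa)=\int_{|t|\ge\kappa}g(t)dt$ and define the nonlocal density
$$
g_\kappa(t)=g(t)\,{\bf 1}(|t|\ge\kappa)/G(\kappa).
$$
Let $\omega=\exp(-L/\log L)$, and let $\Delta_0$ be the point mass at zero. Our prior $\Pi$ is
\begin{equation}\label{prior}
\begin{gathered}
u\sim\text{Exp}(1),\qquad \Pi(\kappa\ge t)=G(t),\qquad u\text{ and }\kappa\text{ independent},\\
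\beta_1,\dots,\beta_p\,|\,u,\kappa\ \overset{\text{iid}}{\sim}\ \frac{\Delta_0+(\omega/p)(g+u\,g_\kappa)}{1+\omega(1+u)/p}.
\end{gathered}
\end{equation}

\textbf{Remark 2.} Random truncation points appear in \citet{RT17}. Learning the inclusion rate, here through $u$, is the usual multiplicity adjustment \citep{SB10}. What matters in (\ref{prior}) is that the learned rate applies only beyond the learned cutoff. A variable below the cutoff can still enter through $g$, at the much lower rate $\omega/p$. Note that (\ref{slab}) is a mixture of nonlocal densities but does not itself vanish at zero. The separation from zero comes from $\kappa$.

From now on, probabilities refer to the joint law of the data, the variables $\nu_j$, and a draw $(\bfbeta,u,\kappa)$ from the exact posterior. The analysis has a global part and a coordinatewise part.

\begin{lemma}\label{Global}
Assume \textnormal{(C1)}, and let $n\ge(1+\epsilon)n^*$ for a fixed $\epsilon>0$. Then $s\le Cn/L$, and w.h.p.
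$$
\|\bfbeta-\bfbeta_0\|\le\delta\qquad\text{and}\qquad|\J\setminus\J_0|\le K:=nL^{-7/5}.
$$
\end{lemma}

Let $\ell_j(t)=\ell(\bfbeta_{-j},t)-\ell(\bfbeta_{-j},0)$ be the gain from setting coordinate $j$ to $t$ while the other coordinates stay at their drawn values. Put $z_j=\beta_{0j}/\sigma+\nu_j$.

\begin{lemma}\label{Site}
Under the conditions of Lemma \ref{Global}, w.h.p.\ every small $j$ satisfies
\begin{equation}\label{site}
\left|L^{-1}\ell_j(\sigma x)-(2xz_j-x^2)\right|\le C\sqrt\delta\,(1+x^2+z_j^2)\quad\text{for all }|x|\le3\delta/\sigma .
\end{equation}
\end{lemma}

\textbf{Remark 3.} Lemma \ref{Site} takes the place of a Laplace approximation. It expands the likelihood in one coordinate at a time, so no condition such as $s^2=o(n)$ arises.

\begin{theorem}\label{Main}
Assume \textnormal{(A1)--(A3)}, \textnormal{(B1)} and \textnormal{(C1)}, and assign the prior (\ref{prior}). If $n\ge(1+\epsilon)n^*$ for a fixed $\epsilon>0$, then
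$$
\Pi(\J=\J_0\,|\,\bfY,\bfX)\xrightarrow{p}1 .
$$
\end{theorem}

\textbf{Remark 4.} The prior involves none of $n$, $s$, $R$, $\epsilon$ or $\psi$, and it needs no bound on the model size. Every fixed choice of $(r,\lambda)$ in (\ref{slab}) gives the same optimal threshold.

\textbf{Remark 5.} The mechanism is roughly as follows. With $u\approx s$, a typical signal costs about $\log(p/s)$ in prior probability, which is low enough to reach $n_2$. At that cost some noise variables would enter too, with coefficients of size at most about $\sigma$. The detected signals, however, push the cutoff beyond $\sigma(1+\gamma_s)$. Forcing a noise coefficient out that far costs a further $\log s$ in likelihood, and this keeps it out of the model.

\begin{corollary}\label{ZeroOne}
Assume \textnormal{(A1)}, \textnormal{(A3)} and \textnormal{(C1)} in the linear model with $N(0,1)$ errors. Let $\bfbeta_0$ have $s=\lfloor p^\alpha\rfloor$ nonzero entries, each of absolute value $\rho/\sqrt s$, where $\alpha\in(0,1)$ and $\rho>0$ are fixed. Put
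$$
c^*=\max\left\{\frac{2(1+\sqrt\alpha)^2}{\rho^2},\ \frac{2(1-\alpha)}{\log(1+\rho^2)}\right\}.
$$
Then $\Pi(\J=\J_0|\bfY,\bfX)$ tends in probability to one if $\liminf n/(s\log p)>c^*$, and to zero if $\limsup n/(s\log p)<c^*$. In the second case every symmetric selector fails.
\end{corollary}

The first term of $c^*$ is the larger for small $\rho$ and the second for large $\rho$. Hence both parts of (\ref{nstar}) are needed.

\section{Proofs}\label{S:pfs}
Inequalities are asserted for all sufficiently large $p$, and we may take $\epsilon\le1/2$. We use Bernstein's inequality, Gaussian concentration, the bound on the norm of a Gaussian matrix, and the Vapnik--Chervonenkis inequality in their standard forms \citep{V18}.

\subsection{Proof of Proposition \ref{Info}}
Let $y\sim f(\cdot|\theta)$ and $\xi=-\psi'(y,\theta)$. The ratio $f(y|\theta+t)/f(y|\theta)$ has mean one. By (B1) it is at least $\exp(t\xi-C_\psi t^2/2)$, so $\xi$ is centered and sub-Gaussian, uniformly in $\theta$. The ratio also equals $\exp\{t\xi-t^2\psi''(y,\theta)/2+O(|t|^3)\}$, and letting $t\to0$ gives $E\xi^2=\phi(\theta)$. The Kullback--Leibler divergence between the two densities is at most $C_\psi t^2/2$. Pinsker's inequality and (B1) then show that $\phi$ is Lipschitz. Being positive, $\phi$ is bounded below on compact sets. Thus $c\le F\le C$.

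Jensen's inequality gives $\log f_v(y|V)\ge\log f(y|V)-Cv$. By convexity of $\psi$,
$$
\iota\le-U\psi'(y,V)+Cv\le U\xi+CU^2+Cv,\qquad \xi=-\psi'(y,U+V).
$$
Hence $I(v)\le Cv$ and $E\iota_+^2\le Cv$. Since $Ee^{-\iota}=1$, we also have
$$
E\iota_-^2\le2E(e^{-\iota}-1+\iota)=2I(v).
$$
For $0\le\eta\le1$, the quantity $e^{\eta x}-1-\eta x$ is at most $\eta^2(e^x-1-x)$ if $x\ge0$, and at most $\eta^2x^2/2$ if $x\le0$. Therefore $Ee^{-\eta\iota}\le\exp\{-\eta I(v)+C\eta^2\}$, and Chernoff's bound gives the tail inequality. Monotonicity of $I$ follows from the chain rule for mutual information.

It remains to bound $I$ from below. Let $H^2(t,t')=\int\{\sqrt{f(y|t)}-\sqrt{f(y|t')}\}^2$, and let $U'$ be an independent copy of $U$. The Kullback--Leibler divergence dominates the squared Hellinger distance, so the triangle inequality gives
$$
I(v)\ge\tfrac14E\,H^2(V+U,V+U').
$$
Take $|t|,|t'|\le2R$ with midpoint $\bar t$, and set $D=\{\psi(y,t)+\psi(y,t')\}/2-\psi(y,\bar t)$. Then $0\le D\le C$, so $H^2(t,t')=2E_{\bar t}(1-e^{-D})\ge cE_{\bar t}D$. By convexity and Taylor's formula, $D\ge h^2\{\psi''(y,\bar t)-C_\psi h\}/2$ for every $0\le h\le|t-t'|/2$. Choosing $h$ to be a small constant multiple of $|t-t'|$ yields $H^2(t,t')\ge c(t-t')^2$. Finally, restrict $U$, $U'$ and $V$ to within one standard deviation of zero to obtain $I(v)\ge cv$. \qed

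\medskip
By (A1) and the bounds on $F$, we now have
$$
n^{-1/2}\le\sigma\le CL^{-1/2}=o(\delta).
$$
We also record the form in which $\iota$ will be used. For $B\subseteq\J_0$, let $v_B=\sum_{j\in B}\beta_{0j}^2$ and
$$
\Lambda_B=\sum_i\log f_{v_B}\Big(y_i\,\Big|\sum_{j\notin B}x_{ij}\beta_{0j}\Big).
$$
Then $\exp(\Lambda_B)$ is the conditional density of $\bfY$ given the columns outside $B$. Moreover, $\ell(\bfbeta_0)-\Lambda_B$ is a sum of $n$ independent copies of $\iota$ with $v=v_B$.

\subsection{Proof of Lemma \ref{Score}}
Put $\bfw=\bfbeta_0/\rho$, and let $\bfh\sim N(0,\bfI_n)$ be independent of the data. The vector $\bfxi$ is a function of $(\bfX\bfw,\bfY)$. Hence
$$
\tilde\bfX=\bfX(\bfI_p-\bfw\bfw^T)+\bfh\bfw^T
$$
is a standard Gaussian matrix independent of $\bfxi$. Define $(\nu_j)=\tilde\bfX^T\bfxi/(\sqrt{2L}\|\bfxi\|)$, using a fixed unit vector in place of $\bfxi/\|\bfxi\|$ if $\bfxi=0$. These variables have the stated law, and $P(\max_j|\nu_j|>1)\le(\pi L)^{-1/2}$.

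We have $\bfX^T\bfxi=\tilde\bfX^T\bfxi+\bfw\,(\bfX\bfw-\bfh)^T\bfxi$. The scalar $(\bfX\bfw-\bfh)^T\bfxi$ has second moment at most $Cn$. Also $\|\bfxi\|^2=nF\{1+O_P(n^{-1/2})\}$ and $nF\sigma=\sqrt{2LnF}$. So the maximal error in (a) is $O_P(L^{-1/2})=o_P(\delta)$.

By Gaussian concentration and (A1), w.h.p.\ every column satisfies
$$
\|\bfx^{(j)}\|_4\le(3n)^{1/4}+2\sqrt L\le4n^{1/4},
$$
and hence $\|\bfx^{(j)}\|\le4\sqrt n$. Since $\phi$ is Lipschitz and $\theta_{0i}-\beta_{0j}x_{ij}$ is independent of $x_{ij}$,
$$
E\,x_{ij}^2\psi''(y_i,\theta_{0i})=E\,x_{ij}^2\phi(\theta_{0i})=F+O(|\beta_{0j}|).
$$
By Bernstein's inequality, w.h.p.\ all $p$ sums $\sum_ix_{ij}^2\psi''(y_i,\theta_{0i})$ lie within $C\sqrt{nL}\le Cn\delta$ of their means. Replacing $\bftheta_0$ by $\bftheta$ changes such a sum by at most $C_\psi\|\bfx^{(j)}\|_4^2\|\bftheta-\bftheta_0\|$. This proves (b). \qed

\subsection{Proof of Theorem \ref{Lower}}
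By passing to subsequences, it suffices to treat two cases.

\medskip
\noindent\textbf{Case I: $n\le(1-\epsilon)n_1$.}
For some $k$ we have $a_k/\sigma\le1+\gamma_k-\epsilon/2$. Among the $k$ weakest signals, w.h.p.\ some index $j$ has $\mathrm{sign}(\beta_{0j})\nu_j\le-\gamma_k+\epsilon/8$. Indeed, any one index will do when $\gamma_k\le\epsilon/16$, and otherwise this is the usual estimate for the minimum of $k$ normal variables. Writing $t=\beta_{0j}$, we obtain
$$
|t|\le2\sigma,\qquad |t|/\sigma+\mathrm{sign}(t)\nu_j\le1-3\epsilon/8 .
$$
There are at least $p/2$ inactive variables. So w.h.p., for either sign, at least $L$ of them satisfy $\pm\nu_{j'}\ge1-\epsilon/8$.

Let $\bfbeta^-$ be $\bfbeta_0$ with entry $j$ set to zero. By Lemma \ref{Score},
$$
\partial_j\ell(\bfbeta^-)=nF\sigma\{\nu_j+t/\sigma+O(\delta)\}.
$$
For $j'\notin\J_0$ we have $\partial_{j'}\ell(\bfbeta^-)=(\bfxi+\bfd)^T\bfx^{(j')}$, where $d_i=\psi'(y_i,\theta_{0i})-\psi'(y_i,\theta_{0i}-tx_{ij})$. For each fixed pair $(j,j')$, the vector $\bfd$ is independent of $\bfx^{(j')}$. Thus w.h.p., for all pairs, $|\bfd^T\bfx^{(j')}|\le3\sqrt L\|\bfd\|\le C|t|\sqrt{nL}$. It follows that
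$$
\partial_{j'}\ell(\bfbeta^-)=nF\sigma\{\nu_{j'}+O(\delta)\}.
$$
Within distance $|t|$ of $\bfbeta^-$ along either coordinate, the second derivative is $-nF\{1+O(\delta)\}$ by Lemma \ref{Score}(b). So moving the entry $t$ from position $j$ to position $j'$ changes the log-likelihood by
$$
|t|nF\sigma\left\{\mathrm{sign}(t)(\nu_{j'}-\nu_j)-|t|/\sigma+O(\delta)\right\}.
$$
This is positive for at least $L$ choices of $j'$.

Call a rearrangement of $\bfbeta_0$ \emph{beaten} if at least $L$ moves of one nonzero entry to an empty position increase its likelihood. We have shown that the true vector is beaten w.h.p. Now fix the data and a set $\J$. A rearrangement with support $\J$ is determined by $\J$ and the result of any one such move. Therefore the beaten rearrangements with support $\J$ carry at most a fraction $1/L$ of the total likelihood of all rearrangements. Under the uniform prior on rearrangements, any selector is thus correct with probability at most $1/L+o(1)$.

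\medskip
\noindent\textbf{Case II: $(1-\epsilon)n_1<n\le(1-\epsilon)n_2$.}
Here we use the information density converse, as in \citet{SC17}. Choose $k$ with $nI(v_k)\le(1-\epsilon)T$, where $T=k\log(p/k)$. Since $na_1^2\ge cL$, Proposition \ref{Info} gives $nI(v_k)\ge ckL$. Hence $\log(p/k)\ge cL$.

Let $B$ index the $k$ weakest signals, and reveal the permuted positions of all other signals. The image of $B$ is then uniform over $M=\binom{p-s+k}{k}\ge\{p/(2k)\}^k$ sets. After the permutation, the density $\exp(\Lambda_B)$ depends only on what was revealed. If $\bfY$ had this density, a selector would be correct with probability at most $1/M$. By a change of measure, the actual success probability is at most
$$
P\{\ell(\bfbeta_0)-\Lambda_B>(1-\epsilon/2)T\}+e^{(1-\epsilon/2)T}/M .
$$
The sum in the first term has mean at most $(1-\epsilon)T$ and variance at most $Cnv_k\le CT$. So that term tends to zero. The second term is at most $\{2(k/p)^{\epsilon/2}\}^k\to0$. \qed

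\subsection{Proof of Lemma \ref{Global}}
From $n\ge n_1$ we get $a_1\ge\sigma$, and so $s\le R^2/\sigma^2\le Cn/L$. By (C1),
\begin{equation}\label{glow}
g(t)\ge\frac{c}{|t|\log^2n}\qquad\text{for }\sigma/2\le|t|\le R+1 .
\end{equation}

\noindent\textbf{Step 1: the denominator.}
Consider the box of vectors with support $\J_0$ for which $\mathrm{sign}(\beta_{0j})(\beta_j-\beta_{0j})\in[0,n^{-1/2}]$ for all $j\in\J_0$. Restrict to $u\in[s,s+1]$ and $\kappa\in[\sigma/2,\sigma]$. By (\ref{glow}), the box has prior mass at least
$$
(\omega s/p)^s\,e^{-Cs}(\log n)^{-2(s+1)}\prod_{k\le s}(\sqrt n\,a_k)^{-1}\ge(\omega s/p)^se^{-Cn/\sqrt L}.
$$
The last step uses (A1) and $\sum_k\log(\sqrt na_k)\le s\log(R\sqrt{n/s})\le R\sqrt{ns}$.

A fixed point of the box has $\|\bfbeta-\bfbeta_0\|^2\le s/n$, so $E|\ell(\bfbeta)-\ell(\bfbeta_0)|\le Cs\le Cn/L$. By Jensen's and Markov's inequalities, w.h.p.
\begin{equation}\label{denom}
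\int e^{\ell(\bfbeta)-\ell(\bfbeta_0)}d\Pi\ge(\omega s/p)^se^{-Cn/\sqrt L}.
\end{equation}

\noindent\textbf{Step 2: few errors in the support.}
For $B\subseteq\J_0$ of size $k$ and $m\ge0$, let
$$
\mathcal{S}(B,m)=\{\bfbeta:\J_0\setminus\J=B,\ |\J\setminus\J_0|=m\}.
$$
A given support of size $l$ has prior mass at most $(\omega/p)^lE(1+u)^l\le e\,l!\,(\omega/p)^l$. Therefore
\begin{equation}\label{mass}
\Pi\{\mathcal{S}(B,m)\}\le e\,\frac{p^m}{m!}(s-k+m)!\,(\omega/p)^{s-k+m}\le e\,2^{s+m}\omega^m(\omega s/p)^{s-k}.
\end{equation}
If $\bfbeta$ vanishes on $B$, then $Ee^{\ell(\bfbeta)-\Lambda_B}=1$. Markov's inequality, Proposition \ref{Info} and a union bound show that w.h.p., for all $B$ and $m$,
\begin{gather*}
\int_{\mathcal{S}(B,m)}e^{\ell(\bfbeta)-\Lambda_B}d\Pi\le n2^{s+m}\,\Pi\{\mathcal{S}(B,m)\},\\
\ell(\bfbeta_0)-\Lambda_B\ge nI(v_B)-Cn/\sqrt L .
\end{gather*}
Together with (\ref{denom}) and (\ref{mass}), this gives
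$$
\Pi\{\mathcal{S}(B,m)|\bfY,\bfX\}\le e^{Cn/\sqrt L}(4\omega)^m\Big(\frac{p}{\omega s}\Big)^ke^{-nI(v_B)} .
$$
For $k\ge1$, the quantity $nI(v_B)\ge nI(v_k)$ is at least $(1+\epsilon)k\log(p/s)$, and it is also at least $ckL$. Thus $nI(v_B)-k\log(p/s)\ge c\epsilon kL$. Since $\log(1/\omega)=o(L)$, the last display is at most $e^{Cn/\sqrt L}\omega^{(k+m)/2}$. Summing over $B$ and $m$, the posterior mass of $\{k+m>K\}$ is at most $e^{Cn/\sqrt L}\omega^{K/2}$. This tends to zero because $K\log(1/\omega)=nL^{-2/5}/\log L$.

\medskip
\noindent\textbf{Step 3: Euclidean distance.}
Let $\mathcal{W}$ be the set of unit vectors with at most $K$ nonzero entries outside $\J_0$. We have $E\|\bfX_{\J_0}^T\bfxi\|^2\le Cns$, and Lemma \ref{Score} gives $\max_j|\bfxi^T\bfx^{(j)}|\le C\sqrt{nL}$. So w.h.p.
$$
\sup_{\bfw\in\mathcal{W}}\bfxi^T\bfX\bfw\le CnL^{-1/5}.
$$
There is $c_1>0$ such that $P_\theta\{\psi''(y,\theta)\ge c_1\}\ge c_1$ for $|\theta|\le2R$. Also $P(|\theta_{0i}|\le2R,\ |\bfx_i^T\bfw|\ge1/2)\ge1/2$. Hence the event
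$$
\{\psi''(y_i,\theta_{0i})\ge c_1,\ |\bfx_i^T\bfw|\ge1/2\}
$$
has probability at least $c_1/2$. Once the support of $\bfw$ outside $\J_0$ is fixed, these events form a class of VC dimension $O(s+K)=o(n)$. There are $e^{o(n)}$ such supports. So w.h.p., for every $\bfw\in\mathcal{W}$, the event occurs for at least $c_1n/4$ indices $i$.

Expand $\ell(\bfbeta_0+\delta\bfw)$ to first order about $\bfbeta_0$. Each observation contributes a nonpositive remainder, and each of the indices just found contributes at most $-c\delta^2$. Thus
$$
\ell(\bfbeta_0+\delta\bfw)-\ell(\bfbeta_0)\le Cn\delta L^{-1/5}-cn\delta^2\le-cnL^{-1/3}.
$$
By concavity, the same bound holds at $\bfbeta_0+t\bfw$ for all $t\ge\delta$. By (\ref{mass}), the set $\{k+m\le K\}$ has prior mass at most $(\omega s/p)^se^{Cs+2KL}$. In view of (\ref{denom}), its intersection with $\{\|\bfbeta-\bfbeta_0\|>\delta\}$ has posterior mass at most $\exp(CnL^{-2/5}-cnL^{-1/3})\to0$. \qed

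\subsection{Proof of Lemma \ref{Site}}
We leave out one predictor at a time, an idea used for point estimators by \citet{EK13} and \citet{SC19}.

First we bound $u$. Given $(\bfbeta,\kappa)$, the density of $u$ divided by the Gamma$(|\J|+1,1)$ density is nonincreasing. So $u$ is stochastically smaller than this gamma variable, and Chernoff's bound shows that
\begin{equation}\label{ubound}
u\le2|\J|+L\le3p
\end{equation}
with probability at least $1-2e^{-L/2}$.

Fix a small $j$, and put $\mu_j=\beta_{0j}/\sigma$. Define
\begin{gather*}
\bftheta^-=\bfX_{-j}\bfbeta_{-j},\qquad \bftheta_0^-=\bfX_{-j}\bfbeta_{0,-j},\qquad
\mathcal{K}_j=\{\|\bftheta^--\bftheta_0^-\|\le2\delta\sqrt n\},\\
d_i=\psi'(y_i,\theta_i^-)-\psi'(y_i,\theta_{0i}^-),\qquad D_j=\bfd^T\bfx^{(j)}/(nF\sigma).
\end{gather*}
Since $s+KL=o(n)$, w.h.p.\ all matrices $\bfX_{\J_0\cup A}$ with $|A|\le K$ have spectral norm at most $2\sqrt n$. By Lemma \ref{Global}, w.h.p.\ all the events $\mathcal{K}_j$ hold.

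Let $\mathcal{E}$ be the event of Lemma \ref{Score}. On $\mathcal{E}\cap\mathcal{K}_j$,
$$
\ell_j'(0)=\bfxi^T\bfx^{(j)}+\beta_{0j}nF\{1+O(\delta)\}-nF\sigma D_j,
$$
and $\ell_j''(t)=-nF\{1+O(\delta)\}$ for $|t|\le3\delta$. As $nF\sigma^2=2L$, this gives
\begin{equation}\label{expand}
L^{-1}\ell_j(\sigma x)=2xz_j-x^2-2xD_j+O\{\delta(1+x^2+z_j^2)\},\qquad|x|\le3\delta/\sigma .
\end{equation}
It therefore suffices to exclude the events $\mathcal{B}_j=\mathcal{K}_j\cap\{|D_j|>\sqrt\delta(1+|\mu_j|)\}$.

On $\mathcal{E}\cap\mathcal{K}_j$, (\ref{expand}) implies
\begin{equation}\label{crude}
\sup_{|t|\le3\delta}\ell_j(t)\le CL(1+\mu_j^2+D_j^2).
\end{equation}
Let $Q_j$ be the posterior conditioned on $\beta_j=0$. It depends on the data only through $(\bfY,\bfX_{-j})$. The full posterior equals
\begin{equation}\label{cond}
\Pi(\beta_j=0|\bfY,\bfX)\;Q_j(d\bfbeta_{-j},du,d\kappa)\Big[\Delta_0(dt)+\frac\omega p\,e^{\ell_j(t)}\{g(t)+ug_\kappa(t)\}dt\Big],
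\end{equation}
where $t$ stands for $\beta_j$. So on $\mathcal{E}$, the posterior mass of $\mathcal{B}_j\cap\{|\beta_j|\le3\delta,\ u\le3p\}$ is at most
\begin{equation}\label{badmass}
e^{CL(1+\mu_j^2)}\int_{\mathcal{B}_j}e^{CLD_j^2}\,dQ_j .
\end{equation}

Let $P_j$ be the law of the data when $\beta_{0j}$ is replaced by zero. Applying (\ref{crude}) at $\bfbeta_{-j}=\bfbeta_{0,-j}$, where $D_j=0$, shows that $dP/dP_j\le e^{CL(1+\mu_j^2)}$ on $\mathcal{E}$. Under $P_j$, the column $\bfx^{(j)}$ is independent of $(\bfY,\bfX_{-j})$. Conditionally on the latter, for each $\bfbeta_{-j}$ in $\mathcal{K}_j$, the variable $D_j$ is centered normal with variance at most $C\delta^2/L$. Hence the expectation of (\ref{badmass}) over $\mathcal{E}$, under the true law, is at most
$$
\exp\{(C-c/\delta)L(1+\mu_j^2)\}\le p^{-2}.
$$
Now sum over $j$. The restrictions $u\le3p$ and $|\beta_j|\le3\delta$ hold w.h.p.\ for all small $j$, by (\ref{ubound}) and Lemma \ref{Global}. \qed

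\subsection{Proof of Theorem \ref{Main}}
Put $h=\epsilon/30$. The condition $n\ge(1+\epsilon)n_1$ gives
\begin{equation}\label{gap}
a_k/\sigma\ge1+\gamma_k+10h\qquad\text{for all }k\le s .
\end{equation}
For $j\in\J_0$, let $k(j)$ be the rank of $|\beta_{0j}|$, with ties broken in a fixed way. Set $t_i=\sigma(1+\gamma_s+ih)$ for $i=1,2,3$. We shall use repeatedly that $\omega=p^{-o(1)}$, while $L$, $\log^2n$ and $p^{\sqrt\delta}$ are all of the form $\omega^{-o(1)}$.

We have $E[p^{\nu_j^2};|\nu_j|\le1]=2\sqrt{L/\pi}$ and $P(|\nu_j|>h)\le2p^{-h^2}$. By Markov's inequality, w.h.p.\ $\max_j|\nu_j|\le1$ and
\begin{equation}\label{nus}
\sum_{j\le p}p^{\nu_j^2}\le pL,\qquad
\sum_{j\in\J_0}\frac{p^{\nu_j^2}}{k(j)}\le L^2,\qquad
\#\{j\in\J_0:|\nu_j|>h\}\le sp^{-h^2/2}.
\end{equation}
We work on this event. Let $\Pi_j$ be the conditional law of $\beta_j$ given everything else. It is proportional to the bracket in (\ref{cond}). The event that (\ref{site}) holds for the index $j$ does not involve $\beta_j$. We may therefore bound $\Pi_j$ on that event, take expectations and sum over $j$. By Lemma \ref{Site}, all these events hold together w.h.p.

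\medskip
\noindent\textbf{Step 1: no signal is missed.}
By Lemma \ref{Global}, w.h.p.\ every index that is not small has $|\beta_j|\ge\delta>t_3$. Let $j\in\J_0$ be small, and write $k=k(j)$. By (\ref{nus}), $|\nu_j|\le\gamma_k+h$. So (\ref{gap}) gives $|z_j|\ge1+9h$.

Let $T_j$ be the interval between $(1-1/L)\sigma z_j$ and $\sigma z_j$. It lies in $[-3\delta,3\delta]$, and its $g$-mass is at least $\omega$ by (\ref{glow}). From (\ref{site}),
\begin{equation}\label{window}
\int_{T_j}e^{\ell_j(t)}g(t)dt\ge p^{z_j^2(1-o(1))},
\qquad\text{and so}\qquad
\Pi_j(\beta_j=0)\le p^{1-z_j^2(1-o(1))},
\end{equation}
uniformly in $j$. The indices with $|z_j|\ge3$ contribute at most $p^{-6}$ to the sum of these probabilities.

For the remaining indices, put $z=|z_j|-9h\ge1$. By (\ref{gap}), $|\nu_j|\ge1+\gamma_k-z$. Since $\gamma_k\le1$, the function $x\mapsto x^2-1+(1+\gamma_k-x)_+^2$ is nondecreasing on $[1,\infty)$. Hence $z^2-1+\nu_j^2\ge\gamma_k^2$. As $z_j^2\ge z^2+18h$, we find
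$$
p^{1-z_j^2}\le p^{-18h}\,p^{\nu_j^2}/k(j).
$$
By (\ref{nus}), these indices contribute at most $p^{-18h+o(1)}$. Thus $\J\supseteq\J_0$ w.h.p.

\medskip
\noindent\textbf{Step 2: few signals are drawn below $t_3$.}
All but at most $2sp^{-h^2/2}$ indices $j\in\J_0$ have $k(j)\ge sp^{-h^2}$ and $|\nu_j|\le h$. For these, $\gamma_{k(j)}\ge\gamma_s-h$, and so $|z_j|\ge1+\gamma_s+8h$. Let such an index be small. For $|x|\le t_3/\sigma$ we have $|z_j|-|x|\ge h|z_j|$, and (\ref{site}) gives
$$
\ell_j(\sigma x)\le Lz_j^2\{1-h^2+o(1)\}.
$$
The ratio $(g+ug_\kappa)/g$ is nondecreasing in $|t|$, and $T_j$ lies outside $[-t_3,t_3]$. Comparison with (\ref{window}) therefore yields $\Pi_j(0<|\beta_j|<t_3)\le p^{-h^2/2}$. By Markov's inequality, w.h.p.
\begin{equation}\label{fewlow}
\#\{j\in\J_0:0<|\beta_j|<t_3\}\le sp^{-h^2/4}\le\omega s .
\end{equation}

\noindent\textbf{Step 3: counting false inclusions.}
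For $j\notin\J_0$ we have $z_j=\nu_j\in[-1,1]$, and (\ref{site}) gives
$$
L^{-1}\ell_j(\sigma x)\le\nu_j^2-(1-C\sqrt\delta)(x-\nu_j)^2+C\sqrt\delta .
$$
Since $g_\kappa$ vanishes on $(-\kappa,\kappa)$,
$$
\Pi_j(0<|\beta_j|\le3\delta)\le\frac\omega p\,p^{\nu_j^2+C\sqrt\delta}\,\Psi,
\qquad
\Psi=1+u\,p^{-(1-C\sqrt\delta)(\kappa/\sigma-1)_+^2}.
$$
Divide by $\Psi$, which depends only on $(u,\kappa)$, and sum over $j$. By (\ref{nus}), the sum is at most $\omega^{0.9}$. Let $m=|\J\setminus\J_0|$. Markov's inequality and Lemma \ref{Global} show that w.h.p.
\begin{equation}\label{false}
m\le\omega^{0.8}\,\Psi .
\end{equation}
By (\ref{ubound}), $\Psi\le1+2(s+m)+L$, and hence $m\le3\omega^{0.8}(s+L)$. If $s\le\omega^{-1/2}$, this forces $m=0$ and the proof is complete. Likewise, (\ref{false}) forces $m=0$ when $u<1$.

\medskip
\noindent\textbf{Step 4: the posterior learns the cutoff.}
It remains to consider $s>\omega^{-1/2}$ and $u\ge1$. Let $W=\#\{j\in\J:|\beta_j|<t_3\}$. By Steps 1--3 and (\ref{ubound}), we may restrict attention to pairs $(\bfbeta,u)$ with
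$$
|\J|\ge s,\qquad W\le7\omega^{0.8}s,\qquad 1\le u\le4s .
$$
Given $(\bfbeta,u)$ and the data, the law of $\kappa$ is its prior law reweighted by
$$
\{1+u/G(\kappa)\}^{\#\{j:\,|\beta_j|\ge\kappa\}} .
$$
Write $G_i=G(t_i)$. The weight is at most $(1+u/G_1)^{|\J|}$ for $\kappa\le t_1$. It is at least $(1+u/G_2)^{|\J|-W}$ for $t_2\le\kappa\le t_3$, an interval of prior mass $G_2-G_3$. By (\ref{glow}), both $G_1-G_2$ and $G_2-G_3$ are at least $\omega^{0.1}$. Also $G_2\ge1/2$, because $t_2\to0$. Since $u\ge1$,
$$
\frac{1+u/G_1}{1+u/G_2}=1-\frac{u(G_1-G_2)}{G_1(G_2+u)}\le1-\frac{\omega^{0.1}}2 .
$$
Consequently
$$
\Pi(\kappa\le t_1|\bfbeta,u,\bfY,\bfX)\le\omega^{-0.1}e^{-s\omega^{0.1}/2}(1+8s)^{7\omega^{0.8}s}\le e^{-s\omega^{0.1}/4}\to0 .
$$
On the event $\kappa>t_1$, the identity $s=p^{\gamma_s^2}$ gives
$$
\Psi\le1+4s\,p^{-(1-o(1))(\gamma_s+h)^2}\le2 .
$$
Now (\ref{false}) forces $m=0$. Thus $\J=\J_0$ w.h.p., that is, $E\,\Pi(\J=\J_0|\bfY,\bfX)\to1$. \qed

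\subsection{Proof of Corollary \ref{ZeroOne}}
Here $F=1$ and $I(v)=\frac12\log(1+v)$. So $n_1\sim2(1+\sqrt\alpha)^2sL/\rho^2$, and $n_2$ is the maximum over $k\le s$ of
$$
\frac{2k\log(p/k)}{\log(1+k\rho^2/s)} .
$$
For $k\le s/L$ this is at most $(2+o(1))sL/\rho^2\le n_1$. For $k>s/L$ we have $\log(p/k)\sim(1-\alpha)L$ uniformly, and $k/\log(1+k\rho^2/s)$ increases with $k$. Hence $n^*\sim c^*sL$. The first claim follows from Theorem \ref{Main}. The others follow from Theorem \ref{Lower} and Remark 1, since the support of a posterior draw is a symmetric randomized selector. \qed

\section{Conclusion}\label{S:con}
Under (A1)--(A3) and (B1), robustness to hyperparameters and sensitivity to small signals are compatible at no first-order cost. The posterior under (\ref{prior}) needs asymptotically no more observations than an oracle that knows the coefficient values and only has to find their positions. The results concern the exact posterior, and we make no claim about the cost of computing it. Correlated covariates, coefficient vectors of unbounded norm, and families with unbounded curvature such as the Poisson are not covered.

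\end{document}
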